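# A Polylogarithmic Howard Algorithm for Degenerate Combined Stochastic and Impulse Control with Uniformly Convex Periodic Hamiltonians

Claude

*Autonomous unpublished manuscript*

We study combined stochastic control, stopping and impulse control when the regular control steers variables that may carry no noise. The data are periodic, Lipschitz and semiconvex in these variables, with Lipschitz constants compatible with the discount rate. The Hamiltonian is uniformly convex on the range of the gradient. The noise is a Markov jump process, and both noise and impulses commute with translations of the controlled variables. We first prove that a monotone discretization of the controlled drift with step $h$ has error $O(h\log(1/h))$, uniformly in the noise and in the fixed cost $k$, and that the logarithm cannot be removed. We then consider schemes whose transition rates depend regularly on the gradient. If the noise rates and the number of impulses are polynomial in $1/h$, the discrete quasi-variational inequality is solved to accuracy $\varepsilon$ by $O(k^{-1}\log^3(1/(kh\varepsilon)))$ steps of Howard's algorithm, applied to a sequence of auxiliary problems. For fixed $k$, the total work is almost linear in the size of the problem.

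## 1. INTRODUCTION

Section 2 of this paper concerns the accuracy of monotone schemes for combined stochastic and impulse control with a degenerate generator. The structure we consider is suggested by the portfolio problem of Chancelier, Øksendal and Sulem [6]. There, consumption acts on the bank account, noise acts only on the stock, and transactions shift both.

The classical uniform error bound for monotone schemes is $h^{1/2}$ for first-order equations [11]; see [4, 15] for fractional rates in stochastic and impulse control. For strictly convex Hamiltonians, first order is known in $L^1$ [16]. More recently, Chaintron and Daudin [5] and Cirant and Goffi [10] found the rate $\nu\log(1/\nu)$ for the vanishing viscosity limit of uniformly convex Hamilton–Jacobi equations. Their results suggested our Theorem 2.4, which gives the rate $h\log(1/h)$ for monotone schemes in the presence of noise, stopping and impulses. The proof uses Krylov's idea of mollifying a supersolution [15]. We let the radius of mollification be one of the variables in the maximum principle.

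Section 3 contains the main result, which concerns the cost of solving the scheme. The method of [6] combines iterated optimal stopping with Howard's algorithm, and needed about two days on a $200\times200$ grid. Howard's algorithm is superlinear on each fixed grid [3], but this says little about what happens when the grid is refined. Geometric convergence at the continuous level is known when nondegenerate noise acts on the controlled variables [14]. Without such noise, the best bound we know is that of Cho and Kim [8]: order $h^{-1}\log(1/h)$ iterations, for equations with no stopping and no impulses. Dijkstra-type methods [19] are fast for deterministic problems, but rely on a causality that noise generally destroys.

For stopping without a regular control, Wang and Zhou [21] obtain error $O(1/n)$ after $n$ policy evaluations. For symmetric discrete obstacle problems with $N$ unknowns, Vladu [20] needs about $N^{1/3}$ linear systems, and Chen, Peng and Wang [7] give a nearly linear algorithm for graph Laplacians.

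Theorem 3.1 shows that, under assumptions (A1)–(A3) below and uniform convexity, polylogarithmically many linear systems suffice for the combined degenerate problem with a given fixed cost. The solution need not be differentiable, and nothing is assumed about the free boundary. The idea is as follows. On a scheme with step $\ell$, every Howard step lowers the error by an amount of order $\ell$. The solutions with steps $2\ell$ and $\ell$ differ by only $O(\ell\log(1/\ell))$. So one can pass from the first to the second in few steps.

Several ingredients are classical: Howard's algorithm as Newton's method [17], the logarithmic transformation [12], penalization of interventions [2, 18], coarse-to-fine iteration [9], and continuation by an artificial zeroth-order term, as in [13].

We treat periodic problems without state constraints. In particular, the portfolio problem of [6] itself is not covered, because of its solvency constraint and the singularity of its value function at the boundary. No attempt is made to optimize constants.

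## 2. DEGENERATE COMBINED CONTROL AND THE ERROR OF MONOTONE SCHEMES

**2.1. The control problem and its discretization.** The state is $z=(x,y)\in\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is a finite set. All data and unknowns are $\mathbb Z^d$-periodic in $x$, and $\|\cdot\|$ is the supremum norm. We call the numbers $1/2,1/4,\dots$ *dyadic* and fix a dyadic mesh $h$.

A regular control $c$ gives $x$ the velocity $b(z,c)$ and earns a reward at rate $f(z,c)$, discounted at rate $\delta>0$. The Hamiltonian is

$$H(z,p)=\max_c\{b(z,c)\cdot p+f(z,c)\}.$$

The noise has the generator

$$\mathcal Gu(x,y)=\sum_{\zeta,y'}\pi(y;\zeta,y')\,[u(x+\zeta,y')-u(x,y)]. \tag{2.1}$$

The sum is finite, $\zeta\in h\mathbb Z^d$, and the rates $\pi\ge0$ have total at most $\Lambda$ at each state. For example, $\mathcal G$ may be zero, or any monotone discretization of a diffusion acting on $y$ alone.

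At each state, at most $m$ interventions $a$ are available. One of them is stopping, and the others are impulses:

$$\mathcal M_0u=\psi,\qquad \mathcal M_au(x,y)=u(x+\zeta_a,y_a)-k_a\quad(a\ne0),\qquad \mathcal Mu=\max_a\mathcal M_au. \tag{2.2}$$

The list of triples $(\zeta_a,y_a,k_a)$ may depend on $y$ but not on $x$. We assume $\zeta_a\in h\mathbb Z^d$ and $k_a\ge k$, where $0<k\le1$. If there are no impulses, we put $k=1$. The quasi-variational inequality of the problem is

$$\max\{Fv,\ \mathcal Mv-v\}=0,\qquad Fu=-\delta u+\mathcal Gu+H(z,Du), \tag{2.3}$$

where $D$ is the gradient in $x$.

Fix nonzero vectors $\xi_1,\dots,\xi_r\in\mathbb Z^d$ and put $\rho=\max_i|\xi_i|$. For a dyadic step $\ell$, let

$$(D^\ell u)_i(x,y)=\frac{u(x+\ell\xi_i,y)-u(x,y)}{\ell}.$$

Given a numerical Hamiltonian $\widehat H(z,P)$, $P\in\mathbb R^r$, the scheme is

$$\max\{F_\ell v_\ell,\ \mathcal Mv_\ell-v_\ell\}=0,\qquad F_\ell u=-\delta u+\mathcal Gu+\widehat H(z,D^\ell u). \tag{2.4}$$

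We impose (2.4) at every $x$. It splits into finite systems, one for each coset of $\min(\ell,h)\mathbb Z^d$. The system we ultimately want to solve is the one with $\ell=h$ on the grid $E_h=(h\mathbb Z^d/\mathbb Z^d)\times\mathcal Y$.

Our assumptions involve constants $A\ge1$, $L>0$ and $\alpha\ge0$.

**(A1)** $\widehat H$ is continuous. It is nondecreasing and $A$-Lipschitz in each $P_i$, and $\widehat H(z,(p\cdot\xi_i)_i)=H(z,p)$. Moreover, $|H(z,0)|\le A$ and $|\psi|\le A$.

**(A2)** For every $y$, the function $\psi(\cdot,y)$ is $L$-Lipschitz and $\psi(x,y)+A|x|^2$ is convex. For $p\in[-L,L]^d$, the function $H(\cdot,y,p)$ is $\delta L$-Lipschitz. Finally,

$$H(x,y,p)+A|x|^2-\alpha|p|^2\quad\text{is convex on }\mathbb R^d\times[-L,L]^d. \tag{2.5}$$

**(A3)** $\widehat H$ is convex and $C^1$ in $P$. With $q_i=\partial\widehat H/\partial P_i$, we have for all $P,Q\in\mathbb R^r$

$$\widehat H(z,P+Q)\le\widehat H(z,P)+\sum_iq_i(z,P)\,\frac{e^{AQ_i}-1}{A}. \tag{2.6}$$

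We call $\alpha>0$ the *uniformly convex case*. Assumption (A3) is used only in Section 3. All three assumptions persist when $A$ is increased. We put $B=A\max(1,1/\delta)$.

Throughout, $C$ denotes constants depending only on $d,\delta,A,L,\alpha$ and the vectors $\xi_i$. They do not depend on $h$, $\ell$, $k$, $m$, $\mathcal Y$ or $\mathcal G$.

For a convex $\widehat H$, inequality (2.6) holds for large $A$ in each of the following two cases.

(i) *$\widehat H$ is a sum of functions of the single variables $P_i$, and each of these is affine or has $\log q_i$ uniformly Lipschitz.* For affine terms, use $Q_i\le(e^{AQ_i}-1)/A$. For the others, integrate the inequality $q_i(P_i+t)\le q_i(P_i)e^{At}$ for $t\ge0$, and its reverse for $t\le0$.

(ii) *All $q_i\ge q_*>0$, and $(q_i)_i$ is $M$-Lipschitz in $P$.* Take $A\ge2M/q_*$ and $\bar Q_i=\max(Q_i,-2/A)$. Monotonicity and Taylor's formula give

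$$\widehat H(P+Q)\le\widehat H(P+\bar Q)\le\widehat H(P)+\sum_iq_i\,\frac{(1+A\bar Q_i/2)^2-1}{A},$$

and $(1+A\bar Q_i/2)^2\le e^{AQ_i}$.

**Example 2.1.** In both examples, the functions of $z$ are bounded in $C^2$ with respect to $x$, uniformly in $y$.

(a) Let $d=1$, $\xi_1=1$ and $\xi_2=-1$. As in [6], use a forward difference for an inflow $b_0\ge0$ and a backward difference for a controlled outflow:

$$\widehat H=b_0(z)P_1+\max_{c_0\le c\le c_1}\{cP_2+\varphi(c)\}+f_0(z).$$

Here $c_0>0$, $\varphi\in C^2$ and $\varphi''<0$. Suppose that $\|D\psi\|\le L$ and $\|Df_0\|+L\|Db_0\|\le\delta L$. Suppose also that $\varphi'(c_0)\ge L$ and $\varphi'(c_1)\le-L$, so that the bounds on $c$ do not bind when $|p|\le L$. Then (A1)–(A3) hold with $\alpha>0$.

(b) Let $H(z,p)=\max_{|c|\le\bar c}\{c\cdot p+\varphi(c)\}+f_0(z)$ in any dimension, where $-D^2\varphi$ lies between two positive multiples of the identity. For every $\delta>0$, (A2) holds with $\alpha>0$ once $L$, and then $\bar c$, are large. Let $D^\pm u$ be the forward and backward difference gradients, and let $M>0$ be a Lipschitz constant of $H$ in $p$. The Lax–Friedrichs type scheme

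$$\tfrac12H(z,D^+u)+\tfrac12H(z,D^-u)+M\sum_{i=1}^d(D_i^+u-D_i^-u) \tag{2.7}$$

has $q_i\ge M/2$ and satisfies (A1) and (A3).

**2.2. Comparison and regularity.** We call $u$ a *subsolution* of (2.4) if $\max\{F_\ell u,\mathcal Mu-u\}\ge0$, and a *supersolution* if this maximum is $\le0$.

**Lemma 2.2.** *Assume* (A1).

(a) *Let $u$ be a subsolution, and suppose that $\mathcal M_aw\le w$ for all $a\neq0$. On each coset, $u-w$ attains its maximum at a point $z$ where*

$$u(z)\le\psi(z)\qquad\text{or}\qquad\delta(u-w)(z)\le F_\ell w(z).$$

(b) *Every subsolution lies below every supersolution. Equation* (2.4) *has a unique solution, and $\|v_\ell\|\le B$.*

**Proof.** (a) Among the maximum points of $u-w$, choose $z$ with the largest value of $u$. If $u(z)\le\mathcal M_au(z)$ for an impulse $a$, its target is again a maximum point, at which $u$ is larger by at least $k$. This is impossible. Hence $u(z)\le\psi(z)$ or $F_\ell u(z)\ge0$. In the second case, monotonicity gives

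$$0\le F_\ell u(z)\le F_\ell w(z)-\delta(u-w)(z).$$

(b) Comparison follows from (a). The constants $-B$ and $B$ are a subsolution and a supersolution. On a coset, the supremum of all subsolutions is a subsolution. It is a solution, since otherwise it could be raised slightly at one point. □

**Lemma 2.3.** *Assume* (A1) *and* (A2). *There is a function $v$ such that $v(\cdot,y)$ is $L$-Lipschitz, $v(x,y)+B|x|^2$ is convex, and* (2.3) *holds for almost every $x$ and every $y$.*

**Proof.** In this proof, $v_\ell$ is the solution for the numerical Hamiltonian (2.7). This scheme is monotone, so the proof of Lemma 2.2 applies to it.

a) Maximize $v_\ell(x',y)-v_\ell(x,y)-L|x'-x|$ over $y$ and over $x',x$ in two given cosets. Suppose the maximum is positive, and choose a maximizer with $v_\ell(x',y)$ largest. As in Lemma 2.2, no impulse is optimal at $(x',y)$. Stopping is not optimal there either, since $\psi$ is $L$-Lipschitz. Thus

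$$F_\ell v_\ell(x',y)=0\ge F_\ell v_\ell(x,y).$$

Let $P'$ and $P$ be the values of $D^\ell v_\ell$ at these two points. Maximality gives $\mathcal Gv_\ell(x',y)\le\mathcal Gv_\ell(x,y)$, and also $P_i'\le P_i$, $P_i'\le L$ and $P_i\ge-L$. So there is $P''\in[-L,L]^{2d}$ with $P'\le P''\le P$. Then

$$\delta\big(v_\ell(x',y)-v_\ell(x,y)\big)\le\widehat H(x',y,P'')-\widehat H(x,y,P'')\le\delta L|x'-x|,$$

a contradiction. Hence $v_\ell$ is $L$-Lipschitz in $x$.

b) By a), $D^\pm v_\ell\in[-L,L]^d$. The convexity assumptions in (A2) then show that, for each $\zeta\in\mathbb R^d$,

$$\tfrac12v_\ell(x+\zeta,y)+\tfrac12v_\ell(x-\zeta,y)+B|\zeta|^2$$

is a supersolution. It therefore dominates $v_\ell$, so $v_\ell+B|x|^2$ is convex.

c) Along a sequence $\ell\to0$, the functions $v_\ell$ converge uniformly to some $v$. Subgradients of convergent convex functions, taken at points tending to $x$, converge to the gradient of the limit at $x$ whenever it exists. Hence $(D^\ell v_\ell)_i\to\xi_i\cdot Dv$ almost everywhere, and we can pass to the limit in (2.4). □

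**2.3. The error estimate.** The next theorem applies to any $v$ with the properties in Lemma 2.3, so it also shows that $v$ is unique. The operators $\mathcal G$ and $\mathcal M$ are the same in (2.3) and (2.4). Thus the theorem measures the error from discretizing the controlled drift. It does not include the error from replacing a diffusion by $\mathcal G$.

**Theorem 2.4.** *Assume* (A1) *and* (A2), *and let $\ell$ be dyadic.*

(a) *If $\alpha>0$, then*

$$-C\ell\le v_\ell-v\le C\ell\log(1/\ell). \tag{2.8}$$

(b) *If $\alpha=0$, then $-C\ell\le v_\ell-v\le C\sqrt\ell$.*

**Proof.** a) *The lower bound.* At points of differentiability, semiconvexity gives $(D^\ell v)_i\ge\xi_i\cdot Dv-B\rho^2\ell$. Hence $F_\ell v\ge Fv-C\ell$ almost everywhere. By continuity, $v-C\ell/\delta$ is a subsolution of (2.4) everywhere, and Lemma 2.2(b) applies.

b) *Mollification.* Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and put

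$$w_\eta(x,y)=\mathbb E\,v(x+\eta Z,y),\qquad \sigma_\eta^2(x,y)=\mathbb E\,|Dv(x+\eta Z,y)-Dw_\eta(x,y)|^2.$$

Then $\sigma_\eta\le L$ and $|w_\eta-v|\le L\sqrt d\,\eta$. We average the inequalities $Fv\le0$ and $\mathcal M_av\le v$. Translation invariance and Jensen's inequality for (2.5) give

$$Fw_\eta\le-\alpha\sigma_\eta^2+Ad\eta^2,\qquad\psi\le w_\eta+Ad\eta^2,\qquad\mathcal M_aw_\eta\le w_\eta\quad(a\ne0). \tag{2.9}$$

The quantity $\sigma_\eta$ controls two more things. First,

$$\partial_\eta w_\eta=\mathbb E\big[Z\cdot(Dv(x+\eta Z,y)-Dw_\eta)\big]\le\sqrt d\,\sigma_\eta. \tag{2.10}$$

Second, shifting the Gaussian density gives

$$Dw_\eta(x+\zeta,y)-Dw_\eta(x,y)=\mathbb E\Big[\big(Dv(x+\eta Z,y)-Dw_\eta(x,y)\big)\big(e^{Z\cdot\zeta/\eta-|\zeta|^2/(2\eta^2)}-1\big)\Big].$$

For $|\zeta|\le\eta$, the Cauchy–Schwarz inequality bounds the norm of this vector by

$$\sigma_\eta\big(e^{|\zeta|^2/\eta^2}-1\big)^{1/2}\le2\sigma_\eta|\zeta|/\eta.$$

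Hence, for $\eta\ge\rho\ell$, we have $|(D^\ell w_\eta)_i-\xi_i\cdot Dw_\eta|\le\rho^2\sigma_\eta\ell/\eta$. With $C_1=Ar\rho^2$, it follows from (2.9) that

$$F_\ell w_\eta\le-\alpha\sigma_\eta^2+C_1\sigma_\eta\frac\ell\eta+Ad\eta^2. \tag{2.11}$$

For $\eta=\rho\sqrt\ell$, this shows that $w_\eta+C\sqrt\ell$ is a supersolution. Statement (b) follows.

c) *Choice of the radius.* Let $\alpha>0$ and $K=C_1\sqrt d/\alpha$. Fix a coset and maximize

$$\Psi(z,\eta)=v_\ell(z)-w_\eta(z)+K\ell\log\eta$$

over $z$ in the coset and $\eta\in[\rho\ell,\rho\sqrt\ell]$. Fix a maximizing $\eta$, and choose $z$ by Lemma 2.2(a) with $u=v_\ell$ and $w=w_\eta$. Then $(z,\eta)$ maximizes $\Psi$.

If $\eta<\rho\sqrt\ell$, then $\partial_\eta\Psi(z,\eta)\le0$. By (2.10), $K\ell/\eta\le\sqrt d\,\sigma_\eta(z)$, so

$$C_1\sigma_\eta(z)\,\ell/\eta\le\alpha\sigma_\eta^2(z).$$

If $\eta=\rho\sqrt\ell$, the first two terms on the right of (2.11) add up to at most $C_1^2\ell/(4\alpha)$. In both cases, $F_\ell w_\eta(z)\le C\ell$.

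Lemma 2.2(a) and (2.9) now give $(v_\ell-w_\eta)(z)\le C\ell$. Therefore $\max\Psi\le C\ell+K\ell\log(\rho\sqrt\ell)$. Evaluating $\Psi$ at the radius $\rho\ell$, we obtain on the whole coset

$$v_\ell\le w_{\rho\ell}+C\ell+\tfrac12K\ell\log(1/\ell)\le v+C\ell\log(1/\ell).\qquad\square$$

**Example 2.5.** The logarithm in (2.8) is needed, even for smooth data. Take $d=2$, with no noise and no impulses. Let $v\ge\delta/2$ be periodic, smooth away from $\mathbb Z^2$, and equal to $\frac\delta2(1+|x|)^2$ for $|x|\le1/4$. Put

$$f_0=\delta v-\tfrac12|Dv|^2,\qquad\psi=\delta/4.$$

The function $f_0$ vanishes for $|x|\le1/4$, so it is smooth. Thus $v$ is the solution of Example 2.1(b) with $\varphi(c)=-|c|^2/2$. We use the scheme (2.7) with $\ell\le1/16$.

Since $v$ is convex near the origin and $q_i\ge M/2$, there is $c_*>0$ such that

$$F_\ell v\ge\frac{M\delta}{2\ell}\sum_{i=1}^2\big(|x+\ell e_i|+|x-\ell e_i|-2|x|\big)\ge\frac{c_*\ell}{|x|+\ell}\qquad\text{for }|x|\le\tfrac18.$$

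Elsewhere, $F_\ell v\ge-C\ell$. Let $\chi=\log^+\frac1{8(|x|+\ell)}$, extended periodically. In the unit cell, $\chi$ and $|D^\ell\chi|$ are at most $C/(|x|+\ell)$ and vanish for $|x|>1/8$. Hence $v+c'\ell\chi-C\ell$ is a subsolution for a small $c'>0$, and

$$v_\ell(0)-v(0)\ge c'\ell\log(1/\ell)-C\ell.$$

## 3. NUMERICAL SOLUTION OF THE COMBINED STOCHASTIC AND IMPULSE CONTROL PROBLEM

**3.1. The number of linear systems.** From now on, functions are restricted to the finite grid $E_h$. A *Howard step* consists of one policy improvement and the solution of one linear system on $E_h$. Up to sign, the matrix is the generator of a killed Markov chain whose transitions are those of $\mathcal G$, the impulses, and $r$ further jumps from each state. For $0<\varepsilon\le1$, put

$$\Gamma=\frac{(2+\Lambda)\,m}{k\,\varepsilon}.$$

**Theorem 3.1.** *Assume* (A1)–(A3).

(a) *If $\alpha>0$, the method of Subsection 3.2 finds $u$ with $\|u-v_h\|\le\varepsilon$ in at most*

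$$C\,k^{-1}\log^3\Gamma$$

*Howard steps.*

(b) *If $\alpha=0$, it does so in at most $C(h^{-1/2}+k^{-1})\log^3(\Gamma/h)$ steps.*

In (a), the mesh enters only through $\Lambda$ and $m$. Suppose these are polynomial in $1/h$ and $k$ is fixed. By Theorem 2.4, $O(\log^3(1/h))$ linear systems then determine $v$ on the grid to within $O(h\log(1/h))$.

The ordinary Howard algorithm for variational inequalities has no such bound for general initial policies. In Example 2.5, start it from immediate stopping. For $|x|\le1/4$ we have $F_h\psi<0$, so a point of this disc keeps stopping until the value at a neighbor has changed. The error at the origin therefore stays of order one for order $1/h$ iterations.

**3.2. An iterative method.** Let $\theta>0$, and let $\Phi\colon\mathbb R^{E_h}\to\mathbb R^{E_h}$ be $C^1$ with derivative $\mathcal L_u$ at $u$. We call $\Phi$ *$\theta$-regular* if every $\mathcal L_u$ has nonnegative off-diagonal entries and row sums at most $-\delta$, and if for all $u,w$

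$$\mathcal L_uw\le\Phi(u+w)-\Phi u\le\theta e^{-w/\theta}\mathcal L_u\big(e^{w/\theta}-1\big). \tag{3.1}$$

In that case $(-\mathcal L_u)^{-1}$ is a nonnegative matrix of norm at most $1/\delta$. The left inequality in (3.1) gives

$$\Phi u\ge0\ge\Phi w\ \Longrightarrow\ u\le w,\qquad\quad\Phi(u-t)\ge\Phi u+\delta t\quad\text{for constants }t\ge0. \tag{3.2}$$

The Howard step for the equation $\Phi U=0$ is

$$u^+=u+(-\mathcal L_u)^{-1}\Phi u. \tag{3.3}$$

**Lemma 3.2.** *Let $\Phi$ be $\theta$-regular, and suppose that $\Phi u\ge0\ge\Phi w$. Then $\Phi$ has a unique zero $U$. Moreover, $\Phi u^+\ge0$, $u\le u^+\le U\le w$, and*

$$\frac{\|U-u^+\|}\theta\le\bar s-1+e^{-\bar s}\le\max(\bar s,1)-0.6,\qquad\text{where }\ \bar s=\frac{\|U-u\|}\theta. \tag{3.4}$$

**Proof.** Clearly $u^+\ge u$, and (3.1) gives $\Phi u^+\ge0$. By (3.2), the iterates of (3.3) increase and stay below $w$. Their limit $U$ is a zero of $\Phi$, and it is unique by (3.2).

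Put $s=(U-u)/\theta$, so that $0\le s\le\bar s$. The right inequality in (3.1), with increment $U-u$, gives

$$-\mathcal L_u(e^s-1)\le e^s\,\Phi u/\theta\le e^{\bar s}\,\Phi u/\theta.$$

Applying $(-\mathcal L_u)^{-1}$, we get $e^s-1\le e^{\bar s}(u^+-u)/\theta$. Hence

$$(U-u^+)/\theta\le s-e^{-\bar s}(e^s-1).$$

The right side is increasing in $s\in[0,\bar s]$. This proves (3.4). □

Lemma 3.2 needs a starting point with $\Phi u\ge0$. An approximation coming from a wider stencil is close to $U$, but need not satisfy this inequality even approximately. The next lemma removes the requirement.

**Lemma 3.3.** *Let $\Phi$ be $\theta$-regular with zero $U$. Suppose that $g$ and integers $n\ge1$, $I\ge0$ are given with*

$$\|g-U\|\le n\theta,\qquad\Phi g\ge-2^I\delta\theta.$$

*Then $12n(I+2)$ Howard steps produce $u$ with $0\le U-u\le\theta$.*

**Proof.** For $\mu\ge0$, put $\Phi^\mu u=\Phi u+\mu(g-u)$. This amounts to sending the chain to a cemetery state at rate $\mu$, with reward $g$. The operator $\Phi^\mu$ is $\theta$-regular. We have $\Phi^\mu(U-n\theta)\ge0\ge\Phi^\mu(U+n\theta)$, so it has a zero $U^\mu$ with

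$$\|U^\mu-U\|\le n\theta. \tag{3.5}$$

We run through the $I+2$ values $\mu=2^I\delta,\ 2^{I-1}\delta,\dots,\delta,\ 0$. At each stage we shall have a starting point with

$$\Phi^\mu u\ge0,\qquad U^\mu-u\le6n\theta. \tag{3.6}$$

By Lemma 3.2, $12n$ steps for $\Phi^\mu$ then give $\Phi^\mu u\ge0$ and $0\le U^\mu-u\le\theta$.

For the first value of $\mu$, the function $g-\theta$ satisfies (3.6). Now let $u$ be the result of stage $\mu$, and let $\mu'$ be the next value. By (3.5), $g-u\le3n\theta$. Also $0\le\mu-\mu'\le\mu'+\delta$. For $u'=u-3n\theta$, (3.2) gives

$$\Phi^{\mu'}u'\ge\Phi^\mu u+3n\theta(\delta+\mu')-(\mu-\mu')(g-u)\ge0.$$

Finally, $U^{\mu'}-u'\le2n\theta+\theta+3n\theta\le6n\theta$. So $u'$ satisfies (3.6) for $\mu'$. □

We now define the auxiliary problems. Fix an integer $J\ge1$. For $1\le j\le J$, put

$$\ell_j=\max(h,2^{-j}),\qquad\theta_j=2^{-j}/A.$$

All problems are posed on $E_h$; only the width of the stencil changes. By (A1), we can choose $\kappa=C(\Lambda+2^J)\ge\delta$ such that

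$$\|F_{\ell_j}u\|\le\kappa\qquad\text{whenever }\|u\|\le B+2\text{ and }j\le J. \tag{3.7}$$

Define

$$\Phi_ju=F_{\ell_j}u+\kappa\sum_a\exp\Big(\frac{\mathcal M_au-u}{\theta_j}\Big),\qquad\lambda=\log\frac{\kappa m}{\delta\theta_J},\qquad t_j=\frac{\lambda\theta_j}k. \tag{3.8}$$

Note that

$$J\log2\le\lambda\le C\big(J+\log((2+\Lambda)m)\big). \tag{3.9}$$

Since $\kappa e^{t/\theta}=\max_{q\ge0}\{qt+\theta q(1-\log(\theta q/\kappa))\}$, the operator $\Phi_j$ is a Bellman operator. A policy consists of a regular control and an intensity for each intervention, and (3.3) is the usual policy iteration.

**Lemma 3.4.** *The operator $\Phi_j$ is $\theta_j$-regular. If $t_j\le1$, it has a zero $U_j$, and*

$$v_{\ell_j}\le U_j\le(1-t_j)v_{\ell_j}+t_j(B+1)+\theta_j. \tag{3.10}$$

**Proof.** We drop the index $j$. The left inequality in (3.1) holds by convexity. For the right one, regard killing as a jump to a cemetery state where $w=0$. A jump from $z$ to $z'$ at rate $q$ contributes

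$$\theta q\big(e^{(w(z')-w(z))/\theta}-1\big)$$

to the right side of (3.1). For $\mathcal G$ and the discount, the required inequality follows from $t\le e^t-1$. For the exponential terms in (3.8), it is an equality. For the Hamiltonian, the rates are $q_i/\ell$, and the inequality is (2.6) with $A$ replaced by $\ell/\theta\ge A$.

At each state, either $F_\ell v_\ell=0$ or $\mathcal M_av_\ell=v_\ell$ for some $a$. By (3.7), $\Phi v_\ell\ge0$ in both cases.

Let $W$ be the right side of (3.10). Since $F_\ell$ is convex and $F_\ell(B+1)\le0$, we have $F_\ell W\le-\delta\theta$. Also $\mathcal M_aW-W\le-tk$ for every $a$. Therefore

$$\Phi W\le-\delta\theta+\kappa me^{-\lambda}\le0,$$

and Lemma 3.2 applies. □

The method is as follows. Put $u_0=0$. For $j=1,\dots,J$, put $u_j=0$ if $t_j>1$. Otherwise, let $u_j$ be the result of Lemma 3.3 for $\Phi_j$ and $g=u_{j-1}$, with $n$ and $I$ as in the next proof.

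The following statement converts any error estimate for the scheme into a bound on the number of steps. It does not use (A2).

**Proposition 3.5.** *Assume* (A1) *and* (A3). *Suppose that $\|v_{\ell_j}-v_h\|\le R\,2^{-j}$ for $1\le j\le J$, and put $N=R+\lambda/k$. Then*

$$\|u_J-v_h\|\le CN2^{-J},$$

*and $u_J$ is computed in at most $CN\lambda^2$ Howard steps.*

**Proof.** If $t_j\le1$, Lemma 3.4 gives

$$\|U_j-v_h\|+\theta_j\le C_2N2^{-j} \tag{3.11}$$

for a constant $C_2$. If $j=0$ or $t_j>1$, then $\|v_h\|\le B\le C_2N2^{-j}$, after increasing $C_2$. We show by induction that

$$\|u_j-v_h\|\le C_2N2^{-j},\qquad\|u_j\|\le B+2. \tag{3.12}$$

Only the case $j\ge1$, $t_j\le1$ needs proof. By (3.11) and the induction hypothesis,

$$\|u_{j-1}-U_j\|\le3C_2N2^{-j}\le n\theta_j,\qquad\text{where }n=\lceil3AC_2N\rceil.$$

By (3.7),

$$\Phi_ju_{j-1}\ge-\kappa\ge-2^I\delta\theta_j,\qquad\text{where }I=\lceil\lambda/\log2\rceil.$$

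Lemma 3.3 therefore gives $0\le U_j-u_j\le\theta_j$. Now (3.12) follows from (3.10) and (3.11). The total number of steps is at most $12n(I+2)J$, which is at most $CN\lambda^2$ by (3.9). □

**Proof of Theorem 3.1.** If $\ell_j=h$, then $v_{\ell_j}=v_h$. Otherwise $\ell_j=2^{-j}>h$, and we compare both $v_{\ell_j}$ and $v_h$ with $v$.

(a) Theorem 2.4(a) gives $\|v_{\ell_j}-v_h\|\le Cj2^{-j}$. So we may take $R=CJ$, and $N\le C\lambda/k$. By (3.9), the error of $u_J$ is at most

$$Ck^{-1}(J+\log\Gamma)\,2^{-J}.$$

This is at most $\varepsilon$ for $J=\lceil C_3\log\Gamma\rceil$ with $C_3$ large. Then $\lambda\le C\log\Gamma$, and Proposition 3.5 gives the stated count.

(b) Theorem 2.4(b) allows $R=Ch^{-1/2}$. Take $J=\lceil C_3\log(\Gamma/h)\rceil$ and argue in the same way. □

**3.3. Arithmetic cost.** The linear systems need not be solved exactly. We use the following result of Ahmadinejad, Jambulapati, Saberi and Sidford [1, Theorems 2 and 5].

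Let $\mathbf M=s\mathbf I-\mathbf A$, where $\mathbf A$ is nonnegative with spectral radius less than $s$. Suppose that $\mathbf M$ has $S$ nonzero entries and $s\max(\|\mathbf M^{-1}\|_1,\|\mathbf M^{-1}\|_\infty)\le K$. Then a randomized algorithm solves a linear system in $\mathbf M$ to relative Euclidean residual $\tau$, with high probability, in $S^{1+o(1)}\log^{O(1)}(K/\tau)$ operations.

Let $S$ now be the size of the discrete problem: the number of stencil points, noise transitions and interventions, summed over $E_h$. We count a real arithmetic operation, or an evaluation of $\widehat H$, $q_i$, $\psi$, $\exp$ or $\log$, as one operation.

**Corollary 3.6.** *Assume* (A1)–(A3) *with $\alpha>0$. A randomized algorithm computes $v_h$ to within $\varepsilon$, with high probability, in*

$$S^{1+o(1)}\big(k^{-1}\log\Gamma\big)^{O(1)}$$

*operations.*

**Proof.** In each step (3.3), find $w$ with $\|\mathcal L_uw+\Phi u\|\le\delta\theta/20$, and use $\tilde u=u+w-\theta/20$ in place of $u^+$. By (3.1), $\Phi\tilde u\ge0$. Also $\tilde u\ge u^+-\theta/10$. So the final bound in (3.4) holds with $0.5$ in place of $0.6$, which is all that Lemma 3.3 requires.

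It remains to bound the entries of the systems. By (3.7), the equation $\Phi_jU_j=0$ implies $\mathcal M_aU_j\le U_j$. By (3.5) and (3.6), all iterates at level $j$ are within $7n\theta_j$ of $U_j$. The exponents in (3.8) are therefore at most $14n$.

Since $n\ge\lambda$, all matrix entries and right-hand sides are at most $e^{Cn}$ in absolute value. The inverses have $\infty$-norm at most $1/\delta$ and $1$-norm at most $S/\delta$. We may thus take $\log(K/\tau)\le C(n+\log S)$, where $n\le Ck^{-1}\log\Gamma$. Residuals can be checked, so a failed solve can be repeated. Theorem 3.1(a) completes the proof. □

## REFERENCES

1. *Ahmadinejad A., Jambulapati A., Saberi A., Sidford A.* Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications // Proc. SODA 2019. arXiv:1810.02348.
2. *Bensoussan A., Lions J.-L.* Impulse control and quasi-variational inequalities. Paris: Gauthier-Villars, 1984.
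3. *Bokanowski O., Maroso S., Zidani H.* Some convergence results for Howard's algorithm // SIAM J. Numer. Anal. 2009. V. 47. P. 3001–3026.
4. *Bonnans J.F., Maroso S., Zidani H.* Error estimates for a stochastic impulse control problem // Appl. Math. and Optim. 2007. V. 55. P. 327–357.
5. *Chaintron L.-P., Daudin S.* Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations. Preprint, 2025.
6. *Chancelier J.-Ph., Øksendal B., Sulem A.* Combined stochastic control and optimal stopping, and application to numerical approximation of combined stochastic and impulse control // Trudy Mat. Inst. Steklova. 2002. V. 237. P. 149–172.
7. *Chen L., Peng R., Wang D.* 2-norm flow diffusion in near-linear time // Proc. FOCS 2021.
8. *Cho N., Kim Y.* Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: a viscosity approach. Preprint, 2026. arXiv:2604.10191.
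9. *Chow C.-S., Tsitsiklis J.N.* An optimal one-way multigrid algorithm for discrete-time stochastic control // IEEE Trans. Automat. Control. 1991. V. 36. P. 898–914.
10. *Cirant M., Goffi A.* Convergence rates for the vanishing viscosity approximation of Hamilton–Jacobi equations: the convex case. Preprint, 2025.
11. *Crandall M.G., Lions P.-L.* Two approximations of solutions of Hamilton–Jacobi equations // Math. Comp. 1984. V. 43. P. 1–19.
12. *Fleming W.H.* Exit probabilities and optimal stochastic control // Appl. Math. and Optim. 1978. V. 4. P. 329–346.
13. *Kelley C.T., Keyes D.E.* Convergence analysis of pseudo-transient continuation // SIAM J. Numer. Anal. 1998. V. 35. P. 508–523.
14. *Kerimkulov B., Šiška D., Szpruch Ł.* Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions // SIAM J. Control and Optim. 2020. V. 58. P. 1314–1340.
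15. *Krylov N.V.* On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients // Probab. Theory and Relat. Fields. 2000. V. 117. P. 1–16.
16. *Lin C.-T., Tadmor E.* $L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions // Numer. Math. 2001. V. 87. P. 701–735.
17. *Puterman M.L., Brumelle S.L.* On the convergence of policy iteration in stationary dynamic programming // Math. Oper. Res. 1979. V. 4. P. 60–69.
18. *Reisinger C., Zhang Y.* Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems. arXiv:1901.07841.
19. *Tsitsiklis J.N.* Efficient algorithms for globally optimal trajectories // IEEE Trans. Automat. Control. 1995. V. 40. P. 1528–1538.
20. *Vladu A.* Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619.
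21. *Wang Z., Zhou Z.* Increasing-cap policy iteration for multidimensional optimal stopping. Preprint, 2026. arXiv:2612.36162.
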